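\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{The Worst-Case Accuracy of Cross-Validation\\ for Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation judges a classifier by suboptimal models fitted to subsamples.
For a support vector machine (SVM) with regularization parameter $C$ and instances in the unit ball, each leave-one-out model is within distance $C$ of the trained one.
For bounded Lipschitz criteria, this bounds the error of leave-one-out cross-validation (LOOCV) by $O(C+n^{-1/2})$, a guarantee that the training error also has.
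We prove that the bound is tight up to a polylogarithmic factor, even for i.i.d.\ data.
On our distribution, LOOCV reports a mis-classification rate near $0$ when the true rate is near $1$, and conversely, although every margin has magnitude at least $\min\{C,1\}/\mathrm{polylog}(n)$.
It also selects the worse of two regularization parameters with probability tending to one.
The proof makes the SVM run a sorting network on its own training set.
On the positive side, we show that one corrected suboptimal model consistently estimates the margin errors of the trained model, uniformly over distributions, for every fixed $C$ and every nonnegative convex Lipschitz loss.
\end{abstract}

\section{Introduction}
A classifier is usually trained on all available data, while its performance is estimated from other models trained on parts of the data.
Suzuki, Ogawa, Shinmura and Takeuchi~\cite{SOST} showed that, in $L_2$ regularized convex learning, any such \emph{suboptimal model} confines the target model to an explicit ball.
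They used the ball to bound validation errors and to speed up LOOCV, and the approach was later developed into certified parameter tuning~\cite{Shibagaki,Ndiaye}.
All of this computation serves one purpose, which is to learn how the target model performs on new instances.
In this paper, we ask whether the leave-one-out models say more about that performance than the ball already does.

There are good reasons to expect that they do.
The ball allows the deletion of one instance to move a score by $C$.
At the common choice $C=1$, this is as large as the scores that matter.
One would expect such a change only at validation instances that closely resemble the deleted one.
Indeed, LOOCV has distribution-free polynomial rates for nearest neighbor rules and certain kernel rules~\cite{RW,DW}.
For regularized convex learning with $C$ of order one, cross-validation is known to be accurate under assumptions on the design, for smooth losses~\cite{RZM} and recently also for non-smooth losses with a fixed number of folds~\cite{Variance}.

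For the SVM on a general distribution, the best available guarantees come from uniform stability~\cite{BE,FV,BKZ}, and hence from the size of the ball.
They give an error of order $C+n^{-1/2}$, for LOOCV and for the training error alike.
Kearns and Ron~\cite{KR} call a guarantee of this kind a \emph{sanity-check bound}.
LOOCV is known to fail for specially built learning rules~\cite{KR}.
We know of no earlier result that decides whether the sanity-check bound is the truth for the SVM.

Our main contribution is to show that it is, up to a polylogarithmic factor, for all $n^{-1/2}\le C\le 1$.
We construct a distribution on which the SVM computes the parity of an integer statistic of its i.i.d.\ training set.
The parity decides whether almost all test instances are classified correctly or incorrectly, and deleting a typical training instance flips it.
In particular, no stability analysis can give LOOCV a distribution-free polynomial rate at $C=1$.
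We also show how to go beyond the sanity-check bound with a different estimator, which corrects a suboptimal model on a few principal directions.

The construction borrows three ideas.
Polytopes were encoded in SVM instances in~\cite{GJM}, to obtain long regularization paths on deterministic data.
The linear relaxation of a sorting network is due to Goemans~\cite{Goemans}.
Negatively correlated instances placed at the vertices of a simplex appear in work on anti-learning~\cite{KC}.
The new difficulty is to let a random sample carry a circuit that reads almost the whole sample, while losing only a polylogarithmic factor in the margin.

\section{Problem Setup and Basic Idea}

\paragraph{Notations}
We write $[n]:=\{1,\ldots,n\}$, $t_+:=\max\{t,0\}$ and $L:=\lceil\ln n\rceil$.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.
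Throughout, $n$ is larger than an absolute constant.

\paragraph{Problem setup}
An instance $(x,y)$ with $y\in\{\pm1\}$ and feature vector $\phi(x)$ enters the problem only through $v:=y\phi(x)$, so we also call $v$ an instance.
The \emph{margin} of $v$ under a model $w$ is $v^\top w$.
The training instances $v_1,\ldots,v_n$ are i.i.d.\ from a distribution $P$ on the unit ball of a separable Hilbert space.
The trained model is
\begin{align}\label{eq:problem}
 w^*_C:=\arg\min_w\ \frac12\|w\|^2+C\sum_{i\in[n]}\ell(v_i^\top w),
\end{align}
where $\ell$ is convex and $1$-Lipschitz.
Unless stated otherwise, $\ell(t)=(1-t)_+$, which gives the SVM.
In the normalization with an averaged loss, the penalty parameter is $1/(nC)$.
We write $w^*$ when $C$ is clear, and $w^*_{(-j)}$ for the model trained without $v_j$.

For a criterion $\psi:\RR\to[0,1]$, let
\begin{align*}
 \Err_\psi(w):=\EE_{v\sim P}\,\psi(v^\top w),\qquad
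 \LOO_\psi:=\frac1n\sum_{j\in[n]}\psi(v_j^\top w^*_{(-j)}).
\end{align*}
The $K$-fold estimate $\CV^K_\psi$ is defined likewise, with the whole fold of $v_j$ left out.
The subscript $0$ refers to the mis-classification criterion $I\{t\le0\}$.
The subscript ${\rm h}$ refers to the clipped hinge loss $\min\{1,(1-t)_+/2\}$.

By Theorem~1 of~\cite{SOST}, for any $\tilde w$ and any subgradients, $w^*$ lies in the ball whose diameter is the segment from $\tilde w$ to $-C\sum_i\ell'(v_i^\top\tilde w)v_i$.
Taking $\tilde w=w^*_{(-j)}$, with the subgradients that certify its optimality, gives
\begin{align}\label{eq:ball}
 \|w^*-w^*_{(-j)}\|\le C.
\end{align}

\paragraph{Basic idea}
An instance with margin below $1$ adds a linear term to the SVM objective.
An instance that is repeated often enough acts as a hard linear constraint, and the exact number of repetitions is then irrelevant.
Thus, an SVM can project the sum of its \emph{signal} instances onto a polytope described by a small fraction of \emph{auxiliary} instances.

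We divide the signal instances into groups of polylogarithmic size, and use the polytope to write the total weight of each group in unary.
A sorting network merges these numbers into the overall total $T$, and one output coordinate stores a prescribed sign $\sigma(T)$.
Relaxed comparators do not amplify errors in the $L_1$ norm, so the depth of the network costs only a linear factor in the margin.

Two side effects must be cancelled.
First, the signal instances read the output coordinate, so they also push on it with a force proportional to $T$.
The circuit knows $T$ and applies the opposite force.
Second, an instance also reads the total of its own group.
We remove this term by a small negative correlation inside each group.

\section{Limits of Suboptimal Models}
Theorem~\ref{theo:main} gives the general construction, in which the predictions of the SVM follow an arbitrary sign pattern.
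Theorem~\ref{theo:loo} specializes it to LOOCV.

\begin{theo}\label{theo:main}
Let $n^{-2/3}\le C_0\le1/L$ and let $\sigma:\ZZ\to\{\pm1\}$ be arbitrary.
There is a finitely supported distribution on the unit ball with the following properties.
\begin{itemize}
\item[(i)] With probability $1-O(1/L)$, an instance is a \emph{signal} instance.
It then has a \emph{cell} $k$, uniform on a set of size at least $nL$, and an independent \emph{weight} $a$, equal to $1$ with probability $2L/(2L+1)$ and to $-2L$ otherwise.
The remaining instances are \emph{auxiliary} and have weight $0$.
These probabilities do not depend on $\sigma$.
\item[(ii)] Draw an i.i.d.\ sample of any fixed size in $[n/2,n]$.
Let $T$ be its total weight and $T_k$ its total weight in cell $k$.
With probability at least $1-n^{-3}$, for every $c\in[L]$, the SVM with parameter $cC_0$ gives every signal instance $v$ in the support the margin
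\begin{align}\label{eq:margin}
 v^\top w^*_{cC_0}=\frac{C_0}{L^{50}}\;a\,\bigl(\sigma(cT)+2cL^{22}\,T_k\bigr)\ \in(-1,1),
\end{align}
where $a$ and $k$ are the weight and the cell of $v$.
One fixed auxiliary instance has margin $-1$, and the others have margin at least $1$.
\end{itemize}
\end{theo}
The proof is in Appendix~\ref{app:proofs}.

Call a training or test instance \emph{plain} if its weight is $1$ and no other training instance lies in its cell.
For a plain instance, the term $T_k$ in \eqref{eq:margin} vanishes under every model trained without it.
There are at least $nL$ cells, so a test instance is plain with probability $1-O(1/L)$, whatever the sample.
The same bound holds for the expected fraction of plain training instances.
Replacing one instance changes their number by at most $3$.
By the bounded differences inequality, that fraction is therefore $1-O(1/L)$ with probability at least $1-n^{-3}$.

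\begin{theo}\label{theo:loo}
Let $C\ge n^{-1/2}$ and $\gamma:=\min\{C,1\}/L^{51}$.
There is a distribution on the unit ball, and a sign $s$ determined by the sample, such that the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[(i)] None of $w^*,w^*_{(-1)},\ldots,w^*_{(-n)}$ gives any instance in the support a margin in $(-\gamma,\gamma)$.
\item[(ii)] A test instance has margin $s\gamma$ under $w^*$ with probability $1-O(1/L)$.
\item[(iii)] A fraction $1-O(1/L)$ of the leave-one-out margins $v_j^\top w^*_{(-j)}$ equal $-s\gamma$.
\end{itemize}
In particular,
\begin{align*}
 |\LOO_0-\Err_0(w^*)|\ge1-O(1/\log n).
\end{align*}
Each value of $s$ has probability $1/2+o(1)$.
\end{theo}
The proof is in Appendix~\ref{app:proofs}.

In about half of the samples, LOOCV therefore certifies an almost perfect classifier that is in fact almost always wrong.
The margin in the theorem is nearly the largest possible for $C\le1$, because by \eqref{eq:ball} a deletion cannot change any margin by more than $C$.
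This determines the worst-case accuracy of LOOCV for the hinge loss as well.

\begin{coro}\label{coro:rate}
For $n^{-1/2}\le C\le1$, the SVM satisfies
\begin{align*}
 \Omega\Bigl(\frac{C}{\log^{51}n}\Bigr)\ \le\ \sup_P\ \EE\,\bigl|\LOO_{\rm h}-\Err_{\rm h}(w^*)\bigr|\ \le\ 4C.
\end{align*}
The training average of the same criterion has expected error at most $5C$ for every $P$.
\end{coro}
\begin{proof}
The upper bounds are standard (see~\cite{RW,FV}), and we recall the argument.
Let $\psi$ be the clipped hinge loss and $g_i:=\psi(v_i^\top w^*_{(-i)})-\Err_\psi(w^*_{(-i)})$.
Define $g_{ij}$ in the same way, with both $v_i$ and $v_j$ left out of training.
Both $g_i$ and $g_{ij}$ have mean zero over $v_i$, and $g_{ji}$ does not depend on $v_i$.
Hence, by \eqref{eq:ball}, $\EE g_ig_j=\EE(g_i-g_{ij})(g_j-g_{ji})\le4C^2$ for $i\ne j$.
It follows that $\EE|n^{-1}\sum_ig_i|\le n^{-1/2}+2C$.
Replacing $w^*_{(-i)}$ by $w^*$ in $\Err_\psi$ costs at most $C$, and replacing it in the empirical average costs at most another $C$.

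For the lower bound, use the distribution of Theorem~\ref{theo:loo}.
It is that of Theorem~\ref{theo:main} with $C_0=C/L$, $c=L$ and $\sigma(Lt)=(-1)^t$.
Let $\chi(v)$ be $1/2$ for signal instances, $1$ for the auxiliary instance of margin $-1$, and $0$ otherwise.
Suppose that Theorem~\ref{theo:main}(ii) holds for all $n+1$ training sets.
The weights have mean zero and are independent of the cells, so $\Err_{\rm h}(w^*)=\EE\chi$.
Since $a_j(-1)^{T-a_j}=-(-1)^T|a_j|$, equation \eqref{eq:margin} gives
\begin{align*}
 \LOO_{\rm h}-\Err_{\rm h}(w^*)
 =\frac{(-1)^T\gamma}{2n}\sum_j|a_j|+\frac1n\sum_j\bigl(\chi(v_j)-\EE\chi\bigr)
 -\frac{\gamma L^{23}}{n}\sum_{i\ne j}a_ia_jI\{k_i=k_j\}.
\end{align*}
The first term has magnitude at least $\gamma/4$ with probability $1-o(1)$.
The second has expected magnitude at most $n^{-1/2}$.
The last sum has second moment at most $2n^2(2L)^2/(nL)=8nL$, so the third term has expected magnitude $o(\gamma)$.
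The expected error is thus at least $\gamma/5-n^{-1/2}$, which suffices if $\gamma\ge10n^{-1/2}$.

Otherwise, let $v=1$ with probability $2/3$ and $v=-1$ with probability $1/3$.
Except with exponentially small probability, all $n+1$ models equal $1$, and $\LOO_{\rm h}$ is the sample frequency of $-1$.
Its expected error is $\Omega(n^{-1/2})=\Omega(\gamma)$.
\end{proof}

\paragraph{Kernelization}
Our distributions come from ordinary balanced classification problems: draw $v$, draw an independent uniform label $y$, and set $\phi(x):=yv$.
This defines a kernel bounded by $1$ on a finite input space.
The kernel and the distribution depend on $n$ and $C$.
We have not optimized the exponent $51$.

\section{Applications}
We derive two further consequences of Theorem~\ref{theo:main}, and then give a validation method that is uniformly consistent for every fixed $C$.

\subsection{Model selection}
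An inaccurate estimate could still rank the candidates correctly.
For the SVM, this can fail with only two candidates.

\begin{coro}
Let $n^{-1/2}\le C\le1$, and consider the parameters $C$ and $(1-1/L)C$.
There is a distribution on which, with probability $1-O(1/L)$, the parameter with the smaller $\LOO_0$ has true error $1-O(1/L)$, while the other has true error $O(1/L)$.
\end{coro}
\begin{proof}
Take $C_0=C/L$.
Set $\sigma(Lt)=(-1)^t$ for all $t$, and $\sigma((L-1)t)=-(-1)^t$ when $L$ does not divide $t$.
These prescriptions do not overlap.
Modulo $L$, the total $T$ equals the number of instances of weight $1$.
That number is binomial with variance $\Omega(n/L)$, so by unimodality each residue has probability $O(1/L)$.
If $T\not\equiv0,1\pmod L$, then \eqref{eq:margin} with $c=L$ and $c=L-1$ gives the two models opposite signs on plain test instances.
For each model, the leave-one-out margins of the plain training instances have the reverse sign.
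\end{proof}

\subsection{$K$-fold cross validation}
No choice of the number of folds avoids the problem.

\begin{coro}
Let $n^{-1/2}\le C\le1$, and let $K\ge2$ divide $n$.
There is a distribution on which
\begin{align*}
 \EE\,|\CV^K_0-\Err_0(w^*)|\ge\tfrac14-O(1/L).
\end{align*}
With probability $1-O(n^{-2})$, all margins of all $K+1$ models have magnitude at least $C/L^{51}$.
\end{coro}
\begin{proof}
Take $C_0=C/L$ and $c=L$.
The statement on margins holds because the bracket in \eqref{eq:margin} is an odd integer.

Let $T'$ be the total weight of a fold.
Suppose that the fold contains $m\ge1$ signal instances, of which $X$ have negative weight.
Then $T'=0$ only if $X=j:=m/(2L+1)$.
For an integer $j\ge1$, the ratios of $\Pr(X=j-1)$ and $\Pr(X=j+1)$ to $\Pr(X=j)$ are $2Lj/(2Lj+1)$ and $j/(j+1)$.
Both are at least $1/2$, so $\Pr(T'=0)\le1/2+O(1/L)$.

Now draw the values of $\sigma$ independently and uniformly.
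The expected fraction of folds with $\sigma(L(T-T'))\ne\sigma(LT)$ is at least $1/4-O(1/L)$.
By \eqref{eq:margin} for plain instances, $|\CV^K_0-\Err_0(w^*)|$ is at least that fraction minus $O(1/L)$, except with probability $O(n^{-2})$.
Some fixed $\sigma$ attains the average.
\end{proof}

\subsection{Validation bounds by an anchored suboptimal model}
The failures above occur because the suboptimal and the target model differ in a direction that many instances see.
There are few such directions.
We can therefore copy the target model along them without overfitting the held-out instances.
Algorithm~\ref{alg} does this with one extra training.
The model that it validates is trained on all $n$ instances.

\begin{algorithm}[H]
\caption{Anchored validation}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $l$ uniformly from $[\lfloor\frac14\log_2n\rfloor]$, and set $r\leftarrow2^l$, $h\leftarrow\lceil r\sqrt L\rceil$.
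\STATE Train $\tilde w$ on $v_1,\ldots,v_{n-h}$.
\STATE Let $\Pi$ project onto the $r$ leading eigenvectors of $\hat\Sigma:=\frac1{n-h}\sum_{i\le n-h}v_iv_i^\top$ (onto its range if the rank is smaller).
\STATE $\bar w\leftarrow\tilde w+\Pi(w^*-\tilde w)$.
\RETURN $\widehat\Err_\psi:=\frac1h\sum_{j>n-h}\psi(v_j^\top\bar w)$.
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{theo:anchor}
Let $\ell\ge0$ be any convex $1$-Lipschitz loss with $\ell(0)\le1$, and let $C\ge n^{-1/2}$.
Let $\psi:\RR\to[0,1]$ be monotone and $(1/\mu)$-Lipschitz.
For every distribution on the unit ball,
\begin{align*}
 \EE\,\bigl|\widehat\Err_\psi-\Err_\psi(w^*)\bigr|=O\Bigl(\frac{1+C/\mu}{(\log n)^{1/4}}\Bigr).
\end{align*}
The same holds if \eqref{eq:problem} is restricted to a fixed closed convex set containing $0$.
\end{theo}
The proof is in Appendix~\ref{app:proofs}.

Applying the theorem to two ramp functions and using Markov's inequality gives lower and upper bounds on the true mis-classification rate.
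With probability at least $1-\varepsilon$,
\begin{align*}
 \frac1h\sum_{j>n-h}I\{v_j^\top\bar w\le-\mu\}-\Delta\ \le\ \Err_0(w^*)\ \le\ \frac1h\sum_{j>n-h}I\{v_j^\top\bar w<\mu\}+\Delta,
\end{align*}
where $\Delta=O(\varepsilon^{-1}(1+C/\mu)(\log n)^{-1/4})$.
The rate is slow, but it tends to zero for fixed $C$ and $\mu$, whereas the stability bound remains of order $C/\mu$.
Appendix~\ref{app:additional} shows that LOOCV is not uniformly consistent on the class covered by Theorem~\ref{theo:anchor}.

\section{A Numerical Illustration}
Theorem~\ref{theo:main} needs a very large $n$.
If tiny margins are allowed, the reversal appears in a small example that can be solved by hand.

Let $n=100$, $C=1$ and $B=10^6$.
For $k\in[B]$, put $z_k:=e_k-B^{-1}\sum_{k'\in[B]}e_{k'}$, so that $z_k^\top z_{k'}=-1/B$ for $k\ne k'$.
Let $v=e_0$ with probability $1/n$.
Otherwise let $v=\beta e_0+z_k/2$, where $k$ is uniform and $\beta:=(n-3/2)/(4B)$.
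With probability above $0.36$, the sample contains $e_0$ exactly once and no repeated $k$.
The optimality conditions then give $w^*=e_0+\sum_iz_{k_i}/2$.

Every unseen instance has margin $\beta-(n-1)/(4B)=-1/(8B)$.
Every training instance other than $e_0$ has leave-one-out margin $\beta-(n-2)/(4B)=1/(8B)$, and that of $e_0$ is $(n-1)\beta>0$.
The LOOCV error is therefore $0$, while the true error exceeds $0.98$.
A user who inspected the margins would distrust this estimate.
By Theorem~\ref{theo:loo}, such an inspection is safe only if it discards margins up to the diameter of the ball, within a polylogarithmic factor.

\section{Conclusions}
We determined the worst-case accuracy of LOOCV for the SVM up to a polylogarithmic factor, for $n^{-1/2}\le C\le1$.
It is the size of the ball in~\cite{SOST}, so in the worst case LOOCV is essentially no more accurate than the training error.
We also showed that an anchored suboptimal model validates every nonnegative convex Lipschitz loss at any fixed $C$.

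The hard distributions are artificial, and they do not suggest that LOOCV fails on typical data.
They show that any substantially better guarantee needs an assumption on the distribution or on the loss.
Two questions remain open.
For the unconstrained SVM with fixed $C$ and a fixed Lipschitz criterion, we do not know whether the worst-case error of LOOCV tends to zero, only that it cannot do so faster than a power of $1/\log n$.
We also do not know whether some other estimator attains a polynomial rate.

\begin{thebibliography}{99}
\bibitem{Batcher} K.~E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 1968.
\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{BKZ} O.~Bousquet, Y.~Klochkov and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{DW} L.~Devroye and T.~Wagner. Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inform. Theory}, 25, 1979.
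\bibitem{FV} V.~Feldman and J.~Vondr\'ak. Generalization bounds for uniformly stable algorithms. \emph{NeurIPS}, 2018.
\bibitem{GJM} B.~G\"artner, M.~Jaggi and C.~Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.
\bibitem{Goemans} M.~X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Programming}, 153, 2015.
\bibitem{KR} M.~Kearns and D.~Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11, 1999.
\bibitem{KC} A.~Kowalczyk and O.~Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. \emph{ALT}, 2005.
\bibitem{Ndiaye} E.~Ndiaye, T.~Le, O.~Fercoq, J.~Salmon and I.~Takeuchi. Safe grid search with optimal complexity. \emph{ICML}, 2019.
\bibitem{RZM} K.~Rahnama Rad, W.~Zhou and A.~Maleki. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. \emph{AISTATS}, 2020.
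\bibitem{RW} W.~H. Rogers and T.~J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.
\bibitem{Shibagaki} A.~Shibagaki, Y.~Suzuki, M.~Karasuyama and I.~Takeuchi. Regularization path of cross-validation error lower bounds. \emph{NIPS}, 2015.
\bibitem{SOST} Y.~Suzuki, K.~Ogawa, Y.~Shinmura and I.~Takeuchi. An algorithmic framework for computing validation performance bounds by using suboptimal models. arXiv:1402.2148.
\bibitem{Variance} The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We begin with the deterministic circuit.
The integers $m_j$ in the lemma will be the numbers of training instances needed to enforce its constraints.

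\begin{lemm}\label{lemm:circuit}
Let $J,R,W$ be positive integers with $2\le W\le JR$.
Take a sorting network of depth $D\ge1$ on $N:=2JR$ wires, and let $0<2(D+13)\delta\le\theta\le1/R$.
For every $\sigma:\ZZ\to\{\pm1\}$, there are vectors $f_1,\ldots,f_J$ of squared norm $\delta^2+2R\theta^2$ in some $\RR^d$, affine functions $h_j(\omega)=g_j^\top\omega-b_j$, and positive integers $m_j\ge2(\|g_j\|+|b_j|)$ such that the following holds.
\begin{itemize}
\item[(a)] The list $(m_j)$ does not depend on $\sigma$, and $\sum_jm_j=O(ND+\theta RW^2)$.
\item[(b)] Let $t_1,\ldots,t_J$ be integers in $[-R,R]$ whose sum $\tau$ lies in $[-W,W]$.
The minimizer $\omega^\circ$ of
\begin{align*}
 \Psi(\omega):=\frac12\|\omega\|^2-\sum_{G\in[J]}t_Gf_G^\top\omega+\sum_jh_j(\omega)_+
\end{align*}
satisfies $h_j(\omega^\circ)\le0$ for all $j$, and $f_G^\top\omega^\circ=\delta^2\sigma(\tau)+2\theta\delta\,t_G$ for all $G$.
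\end{itemize}
\end{lemm}

\begin{proof}
\emph{Variables.}
Let $H_R:=\{-R+\frac12,-R+\frac32,\ldots,R-\frac12\}$.
We use wire variables $u^0,\ldots,u^D\in\RR^N$, one vector for each layer, and three scalars $s,p,q$.
The inputs $u^0_{G,r}$ are indexed by $G\in[J]$ and $r\in H_R$.
The outputs $u^D_r$ are indexed by $r\in H_{JR}$, in such a way that the network makes them nonincreasing in $r$.
The coordinates of $\omega$ are
\begin{align}\label{eq:coordinates}
 \theta r+\delta u^0_{G,r},\qquad \delta u^l_i\ \ (l\ge1),\qquad \delta s,\qquad \delta p/W,\qquad \delta(W+q/W).
\end{align}
This is an invertible affine change of variables.
Let $e_{G,r}$ and $e_s$ be the unit vectors of the coordinates for $u^0_{G,r}$ and $s$, and put
\begin{align*}
 f_G:=\delta e_s+\theta\sum_{r\in H_R}e_{G,r}.
\end{align*}

\emph{Constraints.}
For each integer $t\in[-W,W]$, define the affine form $\Delta_t:=\sum_{r\in H_W}\bigl(1-\sgn(t-r)u^D_r\bigr)$.
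We impose the following linear inequalities, counting an equality as two inequalities.
\begin{itemize}
\item[(C1)] Every wire variable lies in $[-1,1]$.
\item[(C2)] A comparator with inputs $\alpha,\beta$, larger output $\alpha'$ and smaller output $\beta'$ satisfies $\alpha'\ge\alpha$, $\alpha'\ge\beta$ and $\alpha'+\beta'=\alpha+\beta$.
A wire without a comparator keeps its value.
\item[(C3)] $\pm(s-\sigma(t))\le\Delta_t$ and $ts-p\le\Delta_t$, for each integer $t\in[-W,W]$.
\item[(C4)] $p\le q$.
\end{itemize}
For each inequality $A\le A'$, let $h_j:=\Lambda(A-A')$, where $\Lambda:=3\theta\delta R$.

We check (a) in the coordinates \eqref{eq:coordinates}, using $\Lambda/\delta=3\theta R\le3$.
The $O(ND)$ inequalities in (C1) and (C2) have $\|g_j\|+|b_j|=O(1)$.
The $O(W)$ inequalities in (C3) have $\|g_j\|+|b_j|=O(\theta RW)$.
The single inequality (C4) has $\|g_j\|+|b_j|=O(\theta RW^2)$.
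These bounds are uniform in $\sigma$.
Doubling them and rounding up gives the $m_j$.

\emph{The candidate.}
Give the inputs the values $\sgn(t_G-r)$ and evaluate the network exactly.
There are $JR+\tau$ inputs equal to $1$, so output $r$ has the value $\sgn(\tau-r)$.
Put $s^\circ:=\sigma(\tau)$ and $p^\circ=q^\circ:=\tau s^\circ$, and call the resulting point $\omega^\circ$.
At this point $\Delta_t=2|t-\tau|$, so all constraints hold.
Since $\sum_{r\in H_R}r=0$ and $\sum_{r\in H_R}\sgn(t_G-r)=2t_G$, the value of $f_G^\top\omega^\circ$ is as claimed.
It remains to prove that $\omega^\circ$ minimizes $\Psi$.

\emph{Propagation of errors.}
Fix any $\omega$, and let $V$ be its total violation of (C1)--(C4), so that $\sum_jh_j(\omega)_+=\Lambda V$.
Write $e(u):=|u-u^\circ|$ for the error of a wire.
For a comparator, let $V'$ be the total violation of its constraints (C2) and of (C1) on its two outputs.
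We claim that
\begin{align}\label{eq:comparator}
 e(\alpha')+e(\beta')\le e(\alpha)+e(\beta)+2V'.
\end{align}
Put $\kappa:=|\alpha'+\beta'-\alpha-\beta|$.
If $\alpha^\circ=\beta^\circ=1$, then
\begin{align*}
 e(\alpha')+e(\beta')=(2-\alpha'-\beta')+2(\alpha'-1)_++2(\beta'-1)_+,
\end{align*}
and $2-\alpha'-\beta'\le e(\alpha)+e(\beta)+\kappa$.
The case $\alpha^\circ=\beta^\circ=-1$ is the same with the signs reversed.
If $\alpha^\circ=1$ and $\beta^\circ=-1$, then
\begin{align*}
 e(\alpha')&\le e(\alpha)+(\alpha-\alpha')_++(\alpha'-1)_+,\\
 e(\beta')&\le e(\beta)+(\alpha-\alpha')_++\kappa+(-1-\beta')_+.
\end{align*}
The last case follows by exchanging the inputs.
This proves \eqref{eq:comparator}.
On a wire without a comparator, the error grows by at most the violation of its equality.

Let $E_0$ be the total error of the inputs and $E:=E_0+2V$.
Each constraint is charged at most once above, so the total error of every layer is at most $E$.
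In particular, $\Delta_\tau\le E$.
Constraint (C3) at $t=\tau$ and constraint (C4) now give
\begin{align}\label{eq:root}
 |s-s^\circ|\le2E,\qquad p-p^\circ\ge\tau(s-s^\circ)-2E,\qquad q-q^\circ\ge p-p^\circ-E.
\end{align}

\emph{Optimality.}
By convexity of the squared norm,
\begin{align*}
 \Psi(\omega)-\Psi(\omega^\circ)\ge\Bigl(\omega^\circ-\sum_Gt_Gf_G\Bigr)^{\!\top}(\omega-\omega^\circ)+\Lambda V
 =\theta\delta A_1+\delta^2A_2+\delta^2A_3+\Lambda V,
\end{align*}
where, with $\rho:=p^\circ/W^2$,
\begin{align*}
 A_1&:=\sum_{G,r}(r-t_G)\bigl(u^0_{G,r}-\sgn(t_G-r)\bigr),\qquad
 A_2:=\sum_{\text{all wire variables }u}u^\circ(u-u^\circ),\\
 A_3&:=(s^\circ-\tau)(s-s^\circ)+\rho(p-p^\circ)+(1+\rho)(q-q^\circ).
\end{align*}
The term of $A_1$ for an input $u$ equals $|r-t_G|(1-u^\circ u)$, and $\frac12\le|r-t_G|\le2R-\frac12$.
If $u^\circ u\le1$, this is at least $e(u)/2$.
Otherwise $e(u)$ is a violation of (C1), and the term is at least $e(u)/2-2Re(u)$.
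Hence $A_1\ge E_0/2-2RV$.
The bound on the errors of the layers gives $A_2\ge-(D+1)E$.
Finally, $|\rho|\le1/2$ and $|\rho\tau|\le1$, so \eqref{eq:root} gives
\begin{align*}
 A_3&\ge(s^\circ-\tau)(s-s^\circ)+(1+2\rho)(p-p^\circ)-\tfrac32E\\
 &\ge(s^\circ+2\rho\tau)(s-s^\circ)-4E-\tfrac32E\ \ge\ -12E.
\end{align*}
This is the step at which the large force $\tau$ on $s$ cancels.
Since $(D+13)\delta^2\le\theta\delta/2$, we conclude that
\begin{align*}
 \Psi(\omega)-\Psi(\omega^\circ)\ge\theta\delta\Bigl(\frac{E_0}2-2RV\Bigr)-\frac{\theta\delta}2(E_0+2V)+\Lambda V=\theta\delta(R-1)V\ge0.
\end{align*}
The minimizer is unique by strong convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\emph{Parameters.}
Set
\begin{align*}
 J:=\lceil n/L^{18}\rceil,\quad R:=L^{12},\quad W:=L^3\lceil\sqrt n\rceil,\quad
 \theta:=L^{-22},\quad\delta:=L^{-25},\quad B:=L^{19},
\end{align*}
and $\zeta^2:=2\theta\delta B=2L^{-28}$.
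There is a sorting network on $N$ wires of depth $O(\log^2N)$~\cite{Batcher}, so we can take $D=O(L^2)$.
For large $n$, Lemma~\ref{lemm:circuit} applies, with $N=O(n/L^6)$ and
\begin{align}\label{eq:budget}
 \sum_jm_j=O(n/L^4).
\end{align}

\emph{The distribution.}
Take $J$ groups of $B$ cells each, so that there are $JB\ge nL$ cells.
For a cell $k$ in group $G$, let $z_k:=e_k-B^{-1}\sum_{k'\in G}e_{k'}\in\RR^{JB}$.
Then $z_k^\top z_{k'}=I\{k=k'\}-1/B$ within a group, and $z_k^\top z_{k'}=0$ across groups.
The instances lie in $\RR\times\RR^d\times\RR^{JB}$ and are of three kinds.
\begin{itemize}
\item The two \emph{pins} $(\frac14,0,0)$ and $(-\frac14,0,0)$ have probabilities $2/L$ and $1/L$.
\item For each $j$, the \emph{constraint instance} $\bigl(\frac14(1+C_0b_j/m_j),\,-g_j/m_j,\,0\bigr)$ has probability $m_jL^2/n$.
\item The remaining probability goes to the signal instances $a\,(0,f_G,\zeta z_k)$, with $a$ and $k$ drawn as in (i) and $G$ the group of $k$.
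\end{itemize}
The first two kinds are auxiliary, and by \eqref{eq:budget} they have total probability $O(1/L)$.
A constraint instance has squared norm at most $(3/8)^2+1/4$.
A signal instance has squared norm at most $4L^2(\delta^2+2R\theta^2+\zeta^2)\le1$.
This proves (i).

\emph{The good event.}
Let $T_G$ be the total weight of the sample in group $G$, and let $n_+$ and $n_-$ count the two pins.
Consider the following conditions:
\begin{itemize}
\item[(E1)] each constraint instance $j$ appears at least $m_j$ times;
\item[(E2)] $\min\{n_-,\,n_+-n_-\}\ge n/(4L)$;
\item[(E3)] $|T_G|\le L^{11}$ and $|T_k|\le L^{11}$ for all groups and cells, and $|T|\le L^2\sqrt n$.
\end{itemize}
The count in (E1) has mean at least $m_jL^2/2$, and both quantities in (E2) have mean at least $n/(2L)$.
The weight of a signal instance has mean $0$, second moment $2L$ and magnitude at most $2L$.
Thus $T_G$ and $T_k$ have variance at most $2L^{19}$, and $T$ has variance at most $2Ln$.
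By Bernstein's inequality, each of these $O(nL)$ conditions fails with probability $\exp(-\Omega(L^2))$.
They therefore hold together with probability at least $1-n^{-3}$, and we assume them from now on.

\emph{The solution.}
Fix $c\in[L]$.
By (E3), the integers $t_G:=cT_G$ satisfy the hypothesis of Lemma~\ref{lemm:circuit}(b), with $\tau=cT$.
Let $\omega^\circ$ be the corresponding minimizer, and put
\begin{align*}
 \eta^\circ:=c\zeta\sum_{i\ \text{signal}}a_iz_{k_i},\qquad w^\circ:=(4,\ C_0\omega^\circ,\ C_0\eta^\circ).
\end{align*}
Under $w^\circ$, the pins have margins $\pm1$, and constraint instance $j$ has margin $1-C_0h_j(\omega^\circ)/m_j\ge1$.
A signal instance has margin
\begin{align*}
 C_0a\Bigl(\delta^2\sigma(cT)+2\theta\delta cT_G+c\zeta^2(T_k-T_G/B)\Bigr).
\end{align*}
The terms in $T_G$ cancel by the choice of $\zeta$.
Since $\zeta^2/\delta^2=2L^{22}$, what remains is the value in \eqref{eq:margin}.
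By (E3), its magnitude is $O(L^{-15})<1$.

It remains to show that $w^\circ$ minimizes the SVM objective $F$ with parameter $cC_0$.
By convexity, it suffices to compare it with points
$w=(4(1+C_0\xi),\,C_0\omega,\,C_0\eta)$
so close to $w^\circ$ that the signal instances and the negative pin still have margins below $1$.
We list the contributions to $(F(w)-F(w^\circ))/C_0^2$.
\begin{itemize}
\item The penalty on the first coordinate contributes at least $-16|\xi|/C_0$.
\item The pins contribute $c\,(n_+(-\xi)_++n_-\xi)\ge n|\xi|/(4L)$, by (E2).
\item By (E1), the copies of constraint instance $j$ contribute at least
\begin{align*}
 m_j\bigl(h_j(\omega)/m_j-(1+C_0b_j/m_j)\xi\bigr)_+\ \ge\ h_j(\omega)_+-2m_j|\xi|.
\end{align*}
\item The signal instances and the rest of the penalty contribute $\frac12\|\eta-\eta^\circ\|^2$, plus the increase of $\frac12\|\omega\|^2-\sum_Gt_Gf_G^\top\omega$ from $\omega^\circ$ to $\omega$.
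\end{itemize}
Adding them up, we obtain
\begin{align*}
 \frac{F(w)-F(w^\circ)}{C_0^2}\ge\Psi(\omega)-\Psi(\omega^\circ)+|\xi|\Bigl(\frac n{4L}-\frac{16}{C_0}-2\sum_jm_j\Bigr).
\end{align*}
This is nonnegative by Lemma~\ref{lemm:circuit}, \eqref{eq:budget} and $C_0\ge n^{-2/3}$.
Hence $w^*_{cC_0}=w^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:loo}]
The SVM with parameter $C$ on the instances $v/\sqrt C$ has the same margins as the SVM with parameter $1$ on the instances $v$.
We may therefore assume $C\le1$.

Apply Theorem~\ref{theo:main} with $C_0=C/L$, $c=L$ and $\sigma(Lt)=(-1)^t$, and put $s:=(-1)^T$.
With probability at least $1-1/n$, its conclusion holds for the full sample and for all $n$ leave-one-out samples, and a fraction $1-O(1/L)$ of the training instances are plain.
The bracket in \eqref{eq:margin} is an odd integer, which gives (i).
A plain test instance has margin $s\gamma$, which gives (ii).
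Deleting a plain training instance empties its cell and replaces $T$ by $T-1$, which gives (iii).

Only the instances of weight $1$ affect the parity of $T$.
If $\pi_1$ is their probability, then $\EE s=(1-2\pi_1)^n$.
This tends to $0$, because $1-\pi_1$ is of order $1/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:anchor}]
Condition on $l$ until the last step, and write $\Delta w:=w^*-\tilde w$.
For large $n$, we have $h\le\sqrt n\le Cn$ and $h\le n/2$.

\emph{Distance between the models.}
Both objectives are $1$-strongly convex.
Adding the resulting inequalities at their two minimizers gives
\begin{align}\label{eq:strong}
 \|\Delta w\|^2\le C\sum_{j>n-h}\bigl(\ell(v_j^\top\tilde w)-\ell(v_j^\top w^*)\bigr).
\end{align}
This argument is valid under a convex constraint, and for a single deleted instance it gives \eqref{eq:ball}.
Replacing $v_1$ by $v_n$ thus moves $\tilde w$ by at most $2C$, and by exchangeability $\EE\ell(v_n^\top\tilde w)\le\EE\ell(v_1^\top\tilde w)+2C$.

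Put $Q^2:=\EE\|\Delta w\|^2$.
Comparison with $w=0$ gives $\|w^*\|^2\le2Cn$.
The optimality of $\tilde w$ and exchangeability then give
\begin{align*}
 C(n-h)\bigl(\EE\ell(v_1^\top\tilde w)-\EE\ell(v_1^\top w^*)\bigr)\le\tfrac12\EE\bigl(\|w^*\|^2-\|\tilde w\|^2\bigr)\le\EE\,w^{*\top}\Delta w\le\sqrt{2Cn}\,Q.
\end{align*}
Taking expectations in \eqref{eq:strong}, we get $Q^2\le2C^2h+h\sqrt{8C/n}\,Q$.
Hence
\begin{align}\label{eq:distance}
 Q^2\le4C^2h+8Ch^2/n\le12C^2h.
\end{align}

\emph{Estimation of $\Err_\psi(\bar w)$.}
Given $v_1,\ldots,v_{n-h}$, the model $\bar w$ lies in a fixed subspace of dimension at most $r+1$.
Since $\psi$ is monotone, the sets $\{v:\psi(v^\top w)>t\}$ with $w$ in this subspace form a class of VC dimension at most $r+2$.
For a class of VC dimension $d$, the expected uniform deviation of the frequencies in $h$ i.i.d.\ draws is $O(\sqrt{d/h})$~\cite[Theorem~8.3.23]{Vershynin}.
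Integrating over $t\in[0,1]$ yields
\begin{align*}
 \EE\,|\widehat\Err_\psi-\Err_\psi(\bar w)|=O(\sqrt{r/h})=O(L^{-1/4}).
\end{align*}

\emph{Comparison of $\bar w$ and $w^*$.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma:=\EE vv^\top$, padded with zeros.
They sum to at most $1$.
Since $w^*-\bar w=(I-\Pi)\Delta w$,
\begin{align*}
 |\Err_\psi(\bar w)-\Err_\psi(w^*)|\le\mu^{-1}\|(I-\Pi)\Sigma(I-\Pi)\|^{1/2}\,\|\Delta w\|.
\end{align*}
By Weyl's inequality, $\|(I-\Pi)\Sigma(I-\Pi)\|\le\lambda_r+2\|\hat\Sigma-\Sigma\|$.
A second moment bound in the Hilbert--Schmidt norm gives $\EE\|\hat\Sigma-\Sigma\|\le\sqrt{2/n}$.
By the Cauchy--Schwarz inequality, \eqref{eq:distance} and $h\le2r\sqrt L$,
\begin{align*}
 \EE\,|\Err_\psi(\bar w)-\Err_\psi(w^*)|=O\Bigl(\frac C\mu\,L^{1/4}\sqrt{r\lambda_r+n^{-1/4}}\Bigr).
\end{align*}
Finally, $\sum_{l\ge1}2^l\lambda_{2^l}\le2\sum_i\lambda_i\le2$, so the average of $r\lambda_r$ over $l$ is $O(1/L)$.
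By Jensen's inequality, the last display averages to $O((C/\mu)L^{-1/4})$.
\end{proof}

\section{Additional Theoretical Results}\label{app:additional}

\paragraph{Convex constraints remove the logarithms}
The framework of~\cite{SOST} also allows convex constraints on $w$.
The sample then need not carry the polytope, and the polylogarithmic loss disappears.

\begin{theo}\label{theo:constrained}
Let $M\ge2$ be even, let $0<C\le1$, and let $n$ be large in terms of $M$.
There are a distribution on the unit ball and a polytope containing $0$ for which the SVM restricted to the polytope satisfies the following with probability at least $1-1/M-1/n$.
All leave-one-out margins and all margins of unseen instances have magnitude at least $C/(256M^2)$, and
\begin{align*}
 |\LOO_0-\Err_0(w^*)|\ge1-\frac1M,\qquad|\LOO_{\rm h}-\Err_{\rm h}(w^*)|\ge\frac C{600M^2}.
\end{align*}
\end{theo}
\begin{proof}
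Put $\delta:=1/(16M)$, $W:=2M\sqrt n$ and $b:=\delta W=\sqrt n/8$.
Draw $k$ uniformly from $[n^3]$.
Independently, let $a=1$ with probability $M/(M+1)$ and $a=-M$ otherwise.
The instance is $v:=a\delta e_s+e_{a,k}/2$, where $e_s$, $e_q$ and the $e_{a,k}$ are orthonormal.

Call a set $A$ of pairs $(a,k)$ \emph{admissible} if $|A|\in\{n-1,n\}$ and its total weight $T$ satisfies $|T|\le W$.
For such a set, define
\begin{gather*}
 s:=(-1)^T,\qquad p:=\frac{|A|-n}{32}+\delta^2Ts,\\
 \omega:=\delta se_s+\tfrac14\mathbf 1_A+(b+p/b)e_q,\qquad f:=\delta Te_s+\tfrac12\mathbf 1_A.
\end{gather*}
The polytope is the convex hull of $0$ and the points $C\omega$ of all admissible sets.

We claim that training on $A$ gives $C\omega$.
All training margins are below $1$ at this point, so locally the objective is $\frac12\|w\|^2-Cf^\top w$ plus a constant.
It suffices to show that $(\omega-f)^\top(\omega'-\omega)\ge0$ for every generator $C\omega'$ of the polytope.
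For $\omega'=0$, this quantity equals $|A|/16+\delta^2(Ts-1)-(b+p/b)^2=3n/64+O(\sqrt n)>0$.
For an admissible $A'\ne A$, let $d:=|A\triangle A'|\ge1$.
Using $|p|,|p'|\le2\delta^2W$, we obtain
\begin{align*}
 (\omega-f)^\top(\omega'-\omega)
 &=\frac d{32}+\delta^2\bigl(s(s'-s)+(T'-T)s'\bigr)+\frac{p(p'-p)}{b^2}\\
 &\ge\frac d{32}-\delta^2(2+Md+8)\ \ge\ 0.
\end{align*}

By Chebyshev's inequality and a union bound, with probability at least $1-1/M-1/n$ the sample has $|T|\le M\sqrt n$ and no repeated pair.
All $n+1$ training sets are then admissible.
An unseen instance has margin $C\delta^2as$, and the seen instances have total probability at most $n^{-2}$.
The $j$th leave-one-out margin is $-C\delta^2|a_j|s$.
Thus $\LOO_0=I\{s=1\}$, while $\Err_0(w^*)$ is within $1/(M+1)+n^{-2}$ of $I\{s=-1\}$.
Moreover, $|\LOO_{\rm h}-\frac12|\ge C\delta^2/2$, while $\EE a=0$ gives $|\Err_{\rm h}(w^*)-\frac12|\le Cn^{-2}$.
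\end{proof}

The proof of the upper bound in Corollary~\ref{coro:rate} uses only \eqref{eq:ball}, and gives $3C+n^{-1/2}$ for every $C$, also under a convex constraint.
The rescaling in the proof of Theorem~\ref{theo:loo} extends Theorem~\ref{theo:constrained} to $C>1$, with $\min\{C,1\}$ in place of $C$.
Hence, for constrained SVMs with parameters $C_n$, the estimate $\LOO_{\rm h}$ is uniformly consistent if and only if $C_n\to0$.
On the same class, Algorithm~\ref{alg} is uniformly consistent for every fixed $C$.

\end{document}
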